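# A mixing characterization of geometric functional dependence for potentially nonstationary time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Much of the theory of high-dimensional time series assumes that the data are a causal function of iid innovations with a geometrically decaying functional dependence measure. We ask which laws admit such a representation. Besides the $\beta$-mixing coefficient, we use its conditional version, which measures the dependence between past and future given the observations in between. If both decay geometrically, we construct a causal representation in which resampling the past innovations changes the trajectory only up to a time with a geometric tail. The state space is any standard Borel space, and no stationarity, Markov property or positivity is assumed. The time scale is preserved up to an absolute constant, and a stationary process gets a time-invariant representation. Stretched exponential rates keep their exponent, and polynomial rates lose at most a squared logarithm. The converse holds once latent variables are allowed. In particular, an integer-valued series with bounded moments of some order $p>q\ge1$ has geometric functional dependence of order $q$ if and only if it is a function of a process for which both coefficients decay geometrically. For such series, the property is therefore unaffected by reversing time or by allowing noncausal representations. For real-valued series, we obtain the corresponding characterization through one-sided near-epoch dependence.

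**Keywords:** absolute regularity, causal representation, coupling, functional dependence, time series.

## 1. Introduction

Temporal dependence is usually quantified in one of two ways. Mixing coefficients [5] are defined by the law of the process. The functional dependence measure of Wu [18] starts from a representation of the process as a causal function of iid innovations, and records the effect of resampling them. The second approach supports strong invariance principles [4] and high-dimensional Gaussian approximation [20]. Xu et al. [19] used it for tail-robust autocovariance estimation, with a representation that may vary in time and a dependence measure that decays geometrically. In comparing the two approaches, they noted that neither type of condition implies the other, and that functional dependence presupposes a causal representation. This raises the question of what their assumption says about the law of the data.

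Without rates, the question goes back to Wiener. Rosenblatt treated Markov chains in [14], and showed in [15] that a trivial past tail does not guarantee a stationary causal representation. Stationary finite-valued $\beta$-mixing processes have two-sided representations [9], but that theorem provides no rate. For stationary one-dependent processes, Spinka [16] obtained a two-sided coding whose radius has tail $O(1/n)$. Faster rates are available under more structure. Homogeneous Markov chains can be handled by regeneration [13], and Angel and Spinka [2] obtained exponential tails for countable-state chains with exponential return times. Comets et al. [7] handled chains with infinite memory under uniform continuity and positivity conditions on the transition kernel.

Other comparisons start from a given representation. Andrews [1] showed that a contracting autoregression need not be strongly mixing. Hill [11] compared mixingale and functional dependence coefficients, and Heinrichs [10] studied when functional dependence implies mixing. Doukhan and Truquet [8] exhibited uniformly ergodic autoregressions that are not causal functions of their natural innovations. Hence a general passage from mixing to functional dependence has to construct new innovations.

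This paper gives such a construction. Its hypothesis is that past and future are nearly independent in two senses: unconditionally, and given the observations that separate them. Both requirements concern averages under the law of the process. The conclusion is a causal representation with essentially the same rate (Theorem 3.1). Conversely, a process together with its innovations satisfies the hypothesis at the coupling rate of the representation (Theorem 3.2). We are not aware of an earlier equivalence of this kind for general processes.

Section 2 introduces the coefficients, and Section 3 states the representation theorem and its converse. Section 4 characterizes geometric functional dependence, and Section 5 concludes. The remaining proofs are in the supplementary material.

### 1.1. Notation

Intervals are intervals of integers. For $I\subset\mathbb Z$, we write $X_I=(X_i)_{i\in I}$, and similarly $X_{\le t}$ and $X_{>t}$. The law of $Z$ is $\mathcal L(Z)$, and $d_{TV}(P,Q)=\sup_A|P(A)-Q(A)|$. For an $\mathbb R^d$-valued process, let $\omega_p=\sup_i\max_j\|X_{i,j}\|_p$. A sequence *decays geometrically* if it is $O(e^{-cn})$ for some $c>0$. The constants $C,c>0$ may change between occurrences.

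All state spaces are standard Borel. Conditional laws, densities and maximal couplings can therefore be chosen measurably in any parameters [12, Chapter 1], and we fix such versions throughout.

## 2. Preliminary

### 2.1. Functional dependence measure

A *causal representation* of $X=(X_i)_{i\in\mathbb Z}$ is a realization of its law as
$$X_i=G_i(\dots,\epsilon_{i-1},\epsilon_i),\tag{1}$$
with iid $\epsilon_i$ and measurable $G_i$. It is *time-invariant* if $G_i$ does not depend on $i$. Let $X_{i,\{t\}}$ be obtained by replacing $\epsilon_t$ with an independent copy. For $\mathbb R^d$-valued processes, the functional dependence measure [18, 19] is
$$\delta_{s,q}=\sup_i\max_j\|X_{i,j}-X_{i,j,\{i-s\}}\|_q .$$
We say that $X$ has *geometric functional dependence of order $q$* if $\delta_{s,q}$ decays geometrically in some causal representation. In a *two-sided* representation, $G_i$ may depend on all innovations, and $\delta_{s,q}$ is defined for $s\in\mathbb Z$.

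We also use a coefficient that needs no metric. Let $X^{*t}$ be obtained from (1) by replacing all of $\epsilon_{\le t}$ with independent copies. The *coupling coefficient* of the representation is
$$\theta(n)=\sup_t\mathbb P\big(X_i\ne X_i^{*t}\text{ for some }i>t+n\big).$$
It controls all measurable transformations at once. We call $X$ a *function of $Y$* if $X$ has the law of $(f_i(Y_i))_{i\in\mathbb Z}$ for some measurable $f_i$.

**Lemma 2.1.** *Let $Y$ have a causal representation with coupling coefficient $\theta$, and let $X_i=f_i(Y_i)\in\mathbb R^d$. For $1\le q<p$ and $s\ge1$,*
$$\delta_{s,q}\le2\omega_p\{2\theta(s-1)\}^{1/q-1/p}.$$

*Proof.* Replace $\epsilon_{\le i-s}$ by a third independent sequence. The resulting variable differs from each of $Y_i$ and $Y_{i,\{i-s\}}$ with probability at most $\theta(s-1)$. Now apply Hölder's inequality. ∎

### 2.2. Mixing and conditional mixing

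For random elements $A,B,D$, define
$$\begin{aligned}\beta(A,D\mid B)&=\mathbb E\,d_{TV}\big(\mathcal L(A,D\mid B),\ \mathcal L(A\mid B)\otimes\mathcal L(D\mid B)\big)\\&=\mathbb E\,d_{TV}\big(\mathcal L(D\mid A,B),\ \mathcal L(D\mid B)\big).\end{aligned}$$
This is symmetric in $A$ and $D$, and does not increase when either is replaced by a function of itself. We omit $B$ when it is constant. Put
$$\beta(n)=\sup_t\beta(X_{\le t},X_{>t+n}),\qquad\kappa(n)=\sup_t\beta(X_{\le t},X_{>t+n}\mid X_{(t,t+n]}),$$
$$\gamma(n)=\beta(n)+\kappa(n).$$
Thus $\beta(n)$ is the usual $\beta$-mixing coefficient for a gap of $n$ observations, and $\kappa(n)$ is its conditional version. Both are invariant under time reversal. A subscript indicates the process when necessary.

**Remark 1.** For a Markov chain of order $m$, homogeneous or not, $\kappa(n)=0$ for $n\ge m$. In general, Lemma A.1(a) below gives
$$\kappa(n)\le\sum_{m\ge n}\sup_t\mathbb E\,d_{TV}\big(\mathcal L(X_{t+1}\mid X_{\le t}),\ \mathcal L(X_{t+1}\mid X_{(t-m,t]})\big).$$
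So it is enough that one-step forecasts depend little on the distant past, on average. For a stationary finite-valued process, Pinsker's inequality and the chain rule give $2\kappa(n)^2\le\sum_{m\ge n}(H_m-H_\infty)$. Here $H_m$ is the conditional entropy of an observation given the preceding $m$.

## 3. Causal representation under mixing

Let $T\ge1$ be a time scale. We consider either of the following assumptions.

**Assumption 1.** For some $\alpha\in(0,1]$, we have $\gamma(n)\le\exp\{-(n/T)^\alpha\}$ for all $n\ge T$.

**Assumption 2.** For some $\nu>0$, we have $\gamma(n)\le(n/T)^{-\nu}$ for all $n\ge T$.

Multiplicative constants in these bounds can be absorbed by enlarging $T$. Neither assumption requires stationarity.

**Theorem 3.1.** *Let $X$ take values in a standard Borel space.*

*(i) Under Assumption 1, $X$ has a causal representation with*
$$\theta(n)\le C\exp\{-c(n/T)^\alpha\},\qquad n\ge0.$$

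*(ii) Under Assumption 2, $X$ has a causal representation with*
$$\theta(n)\le C(n/T)^{-\nu}\log^2(en/T),\qquad n\ge T.$$
*The logarithmic factor can be omitted if $\kappa(n)=0$ for all $n\ge T$.*

*The constants depend only on $\alpha$ or $\nu$. If $X$ is strictly stationary, the representation can be taken time-invariant.*

The converse is much simpler.

**Theorem 3.2.** *For any causal representation of $X$, the process $Y_i=(X_i,\epsilon_i)$ satisfies*
$$\beta_X(n)\le\beta_Y(n)\le\theta(n)\qquad\text{and}\qquad\kappa_Y(n)\le4\theta(n).$$

Passing to a function of a process does not increase $\theta$. The two theorems therefore give the following equivalence.

**Corollary 3.3.** *Let $\alpha\in(0,1]$. A process $X$ has a causal representation with $\theta(n)=O(e^{-cn^\alpha})$ for some $c>0$ if and only if it is a function of a process $Y$ with $\gamma_Y(n)=O(e^{-c'n^\alpha})$ for some $c'>0$. Likewise, the supremum of the polynomial decay exponents of $\theta$ over all causal representations of $X$ equals that of $\gamma_Y$ over all processes $Y$ of which $X$ is a function.*

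**Remark 2.** For a Markov chain, no latent variables are needed. If $\beta$ decays at one of the rates above, some representation has $\theta$ decaying at that rate, and every representation has $\theta\ge\beta$. This includes inhomogeneous chains on general state spaces. No drift or minorization constants enter the bounds.

**Remark 3.** In general, latent variables cannot be removed from Corollary 3.3. The Gaussian process $X_i=\epsilon_i-\epsilon_{i-1}$ has $\theta(1)=0$. Its partial autocorrelation at lag $n+1$ is $-1/(n+2)$, so $\kappa_X(n)\ge c/n$.

**Remark 4.** The proof of Theorem 3.1 generates $X$ with a short-memory sampler, whose output is corrected on rare occasions by samplers with longer memories. At most starting times, the subsequent trajectory can be computed from the subsequent innovations alone. Those innovations need not reveal which starting times are correct, so we take a majority vote. To bound the probability that the vote fails, we first build a noncausal representation of $X$ and use it as a concentration tool.

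Several ingredients have precedents. The short-memory sampler uses Berbee's coupling [3]. Approximating a law by independent blocks with conditionally filled gaps, under these two kinds of decay, is the classical counterpart of a construction of Brandão and Kastoryano [6]. Successive approximation of codings is standard in Ornstein theory. The correction rule of Lemma A.2 is close in spirit to block verification in speculative decoding [17].

## 4. Characterization of geometric functional dependence

We first record a sufficient condition, which follows directly from Theorem 3.1 and Lemma 2.1.

**Corollary 4.1.** *Let $Y$ satisfy Assumption 1 with $\alpha=1$. There is a causal representation of $Y$ in which every process $X_i=f_i(Y_i)\in\mathbb R^d$ satisfies*
$$\delta_{s,q}\le C\omega_p\exp\Big\{-c\Big(\frac1q-\frac1p\Big)\frac sT\Big\},\qquad1\le q<p,\quad s\ge0,$$
*with absolute constants $C$ and $c$.*

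When $\omega_p<\infty$ for some $p>4$, this verifies Assumptions 1 and 2 of Xu et al. [19]. The dimension enters only through $T$ and $\omega_p$. The corollary covers, for instance, hidden Markov models whose possibly inhomogeneous state chain is geometrically $\beta$-mixing. In the stationary case the representation is time-invariant, as results such as [4] require.

For discrete data, the condition is also necessary.

**Theorem 4.2.** *Let $X$ be $\mathbb Z^d$-valued, and suppose that $\omega_p<\infty$ for some $p>q\ge1$. The following are equivalent.*

*(a) $X$ has geometric functional dependence of order $q$.*

*(b) The reversed process $(X_{-i})_{i\in\mathbb Z}$ has geometric functional dependence of order $q$.*

*(c) $X$ has a two-sided representation with $\delta_{s,q}=O(e^{-c|s|})$ for some $c>0$.*

*(d) $X$ is a function of a process $Y$ for which $\gamma_Y$ decays geometrically.*

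*The equivalence remains valid if the representations are required to be time-invariant, $Y$ to be stationary, and the functions $f_i$ to be the same for all $i$.*

Real-valued processes with geometric functional dependence need not be mixing [1]. For them, functions of $Y$ are replaced by one-sided near-epoch approximations.

**Theorem 4.3.** *Let $X$ be $\mathbb R^d$-valued, and suppose that $\omega_p<\infty$ for some $p>q\ge1$.*

*(i) $X$ has geometric functional dependence of order $q$ if and only if it can be realized together with a process $Y$ such that $\gamma_Y$ decays geometrically and, for some measurable $f_{i,j,m}$ and some $C,c>0$,*
$$\sup_i\max_j\|X_{i,j}-f_{i,j,m}(Y_{[i-m,i]})\|_q\le Ce^{-cm},\qquad m\ge0.$$

*(ii) Suppose that $X$ has a two-sided representation with $\delta_{s,1}\le C_0e^{-c_0|s|}$. Let $N_i$ be iid standard Gaussian vectors independent of $X$. For every $\sigma>0$, the process $(X_i+\sigma N_i)_{i\in\mathbb Z}$ has a causal representation with*
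$$\theta(n)\le C\exp\{-cn/\log(e+d/\sigma)\},$$
*where $C,c$ depend only on $C_0,c_0$. In particular, it has geometric functional dependence of order $q$.*

By part (ii), geometrically dependent noncausal models satisfy the causal assumption as soon as they are observed with Gaussian measurement error, however small.

## 5. Conclusion

Geometric decay of the $\beta$-mixing coefficient and of its conditional version yields a causal representation with geometric coupling, on the same time scale and without stationarity. With latent variables and a moment of order above $q$, this characterizes geometric functional dependence of order $q$ for integer-valued series. The same holds for real-valued series after one-sided near-epoch approximation. The innovations are constructed from the conditional laws of the process, and need not be the structural shocks of any model. We do not know whether the logarithmic factor in Theorem 3.1(ii) is necessary.

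# Supplementary material

## A. Auxiliary lemmas

**Lemma A.1.** *(a) If two laws $P,Q$ of a sequence have successive conditional kernels $P^j,Q^j$, then $d_{TV}(P,Q)\le\sum_j\mathbb E_P\,d_{TV}(P^j,Q^j)$.*

*(b) For two laws $P,Q$ of a pair $(x,y)$, we have $\mathbb E_P\,d_{TV}(P(\cdot\mid x),Q(\cdot\mid x))\le2d_{TV}(P,Q)$.*

*(c) Suppose $\mathcal L(A,B,D)$ is within total variation distance $z$ of a law under which $A$ and $D$ are conditionally independent given $B$. Then $\beta(A,D\mid B)\le4z$.*

*Proof.* For (a), replace the kernels one at a time. In (b), the left side is the distance from $P$ to $P(dx)Q(dy\mid x)$, and the latter law is within $d_{TV}(P,Q)$ of $Q$.

For (c), part (b) provides a kernel $\Lambda$ with $\mathbb E\,d_{TV}(\mathcal L(D\mid A,B),\Lambda(B))\le2z$. By convexity, the same bound holds for $\mathcal L(D\mid B)$. The triangle inequality finishes the proof. ∎

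Let $\varphi(z)=z\log(e/z)$ for $0\le z\le1$, and $\varphi(z)=1$ for $z>1$. This function is nondecreasing, concave and subadditive. The next lemma converts one law into another without looking ahead.

**Lemma A.2.** *Let $P,Q$ be laws of a finite or infinite sequence, with marginals $P_n,Q_n$ on the first $n$ coordinates. Let $Z\sim P$, and let $U$ be an independent uniform variable. There are a sequence $Z'\sim Q$ and a time $\tau\in\{1,2,\dots,\infty\}$ such that:*

*(a) $Z'_n$ and the event $\{\tau\le n\}$ are determined by $(Z_1,\dots,Z_n,U)$, through a rule that depends only on $(P_n,Q_n)$;*

*(b) $Z'_n=Z_n$ for $n<\tau$, and $\mathbb P(\tau\le n)\le\varphi(d_{TV}(P_n,Q_n))$.*

*Proof.* Split $U$ into independent uniforms $U_0,U_1,\dots$. Let $M_n=dQ_n/dP_n$, with value $\infty$ on a $P_n$-null set carrying the singular part. Set
$$\tau=\inf\{n:M_n(Z_{\le n})<U_0\}.$$
The law of $Z_{\le n}$ restricted to $\{\tau>n\}$ is the measure
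$$S_n=\min(1,M_1,\dots,M_n)\,P_n\le Q_n.$$
For $n<\tau$, put $Z_n'=Z_n$. For $n\ge\tau$, use $U_n$ to draw $Z'_n$ from the conditional law of the last coordinate under $Q_n-S_n$, given that the earlier coordinates equal $Z'_{<n}$.

Suppose inductively that $Z'_{<n}\sim Q_{n-1}$. Its law restricted to $\{\tau>n\}$ is the marginal of $S_n$, so its law restricted to $\{\tau\le n\}$ is the marginal of $Q_n-S_n$. Hence $Z'_{\le n}$ has law $S_n+(Q_n-S_n)=Q_n$.

For $u<1$, let $A_u=\{\min_{j\le n}M_j<u\}$. Splitting $A_u$ according to the first such $j$ gives $Q(A_u)\le uP(A_u)$. Thus $(1-u)P(A_u)\le z$, where $z=d_{TV}(P_n,Q_n)$. Consequently,
$$\mathbb P(\tau\le n)=\int_0^1P(A_u)\,du\le\int_0^1\min\Big(1,\frac z{1-u}\Big)du=\varphi(z).\qquad∎$$

## B. Two-sided approximation and a covering bound

Fix $t\in\mathbb Z$ and an integer $L\ge1$, and put $r_k=8^kL$ for $k\ge0$. The *$k$-cells* are the intervals $(t+jr_k,t+(j+1)r_k]$. A cell is even or odd according to the parity of $j$. For a $k$-cell $I$, let $I^{[m]}$ be the union of $I$ and the $m$ nearest $k$-cells on each side.

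**Lemma B.1.** *There are iid variables $\xi_i$ and processes $Z^{(k)}$, $k\ge0$, such that for every $k$-cell $I$:*

*(a) $Z^{(k)}_I$ is a function of $\xi_{I^{[2]}}$;*

*(b) the laws of $Z^{(k)}$ and $X$ on $I^{[2]}$ are within $3\gamma(r_k)$ in total variation;*

*(c) if $k\ge1$, then $\mathbb P(Z^{(k)}_I\ne Z^{(k-1)}_I)\le32\gamma(r_{k-1})$.*

*Proof.* **Step 1: Approximating laws.** Define a law $\pi_k$ as follows. The even $k$-cells are independent and have the same marginals as under $X$. Given them, the odd cells are independent. Each is drawn from the conditional law of $X$ on that cell given its two neighbors.

On $2m+1$ consecutive $k$-cells that begin with an even cell,
$$d_{TV}(\pi_k,\mathcal L(X))\le m\gamma(r_k).\tag{2}$$
To see this, reveal the first cell and then two cells at a time. Under $X$, conditioning only on the last revealed cell changes the next kernel by at most $\kappa(r_k)$ on average. Making the next even cell independent of it, while keeping the rule for filling the odd cell, costs at most $\beta(r_k)$. Lemma A.1(a) gives (2).

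We construct $Z^{(k)}\sim\pi_k$. Part (b) then follows from (2) with $m\le3$.

**Step 2: Coupling consecutive levels.** Let each $\xi_i$ contain an independent uniform variable for each level. Random choices for a $k$-cell use the level-$k$ uniform at its first site. Draw $Z^{(0)}$ directly from the definition of $\pi_0$.

Suppose $Z^{(k-1)}\sim\pi_{k-1}$ has been constructed. By (a), its restrictions to the even $k$-cells are independent. Maximally couple each of them to the corresponding marginal of $X$. By (2) with $m=4$, each changes with probability at most $4\gamma(r_{k-1})$.

Under $\pi_{k-1}$, the two sides of an even $(k-1)$-cell are conditionally independent given that cell. Every $k$-cell contains such a cell, so the successive $k$-cells form a Markov chain. Hence, given the old and new values of all even $k$-cells, the old odd cells are independent. The conditional law of each depends only on the old values of its two neighbors.

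For each odd cell, maximally couple this law to the conditional law of $X$ given the new values of the neighbors. The resulting process $Z^{(k)}$ has law $\pi_k$.

The probability that a neighbor has changed is at most $8\gamma(r_{k-1})$. The probability that the neighbors are unchanged but the odd cell changes is at most $24\gamma(r_{k-1})$, by Lemma A.1(b) and (2) with $m=12$. This proves (c). Finally, $Z_I^{(k)}$ uses only $Z^{(k-1)}$ and fresh uniforms on $I^{[1]}$, which proves (a). ∎

Call $\psi=e^{-h}$ on $[1,\infty)$ a *rate function* if $h$ is positive and nondecreasing, $h(x)/x$ is nonincreasing, and
$$\sum_{k\ge0}\psi(8^kx)^{1/2}\le C_\psi\,\psi(x)^{1/2},\qquad x\ge1.\tag{3}$$
We shall use the rate functions
$$e^{-x^\alpha},\qquad(ex)^{-\nu}\Big(1+\frac\nu2\log x\Big)^2,\qquad(ex)^{-\nu}.\tag{4}$$
For the last two, the monotonicity conditions follow from $0\le xh'(x)\le\nu\le h(x)$.

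**Lemma B.2.** *For each rate function $\psi$, there are $\eta,C>0$ with the following property. Suppose $\gamma(r_k)\le\eta\psi(8^{k+1})$ for all $k\ge0$. Let $(\zeta_i)$ be iid and independent of $X$. For each $k$-cell $I$, let $B_I$ be an event determined by $(X_i,\zeta_i)_{i\in I^{[2]}}$, with $\mathbb P(B_I)\le\eta\psi(8^k)$. Let $\mathcal B$ be the union of $I^{[3]}$ over all cells, of all levels, for which $B_I$ occurs. Then, for $N\ge144$ and $J=(t,t+NL]$,*
$$\mathbb P\big(|\mathcal B\cap J|\ge|J|/2\big)\le C\psi(N/144).$$

*Proof.* **Step 1: Reduction to independent variables.** By Lemma B.1 and the Borel–Cantelli lemma, each $Z_i^{(k)}$ is eventually constant in $k$, and the limit has the law of $X$. Realize $X$ as this limit, with $\xi$ independent of $\zeta$.

For a $k$-cell $I$, let $B_I'$ be the event that either $B_I$ occurs with $Z^{(k)}$ in place of $X$, or $k\ge1$ and $Z_I^{(k)}\ne Z_I^{(k-1)}$. This event is determined by $(\xi,\zeta)$ on $I^{[4]}$, and Lemma B.1 gives
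$$\mathbb P(B'_I)\le36\eta\psi(8^k).$$

Suppose $B_I$ occurs and $B_I'$ does not. Then $Z^{(l)}$ and $Z^{(l-1)}$ differ at a site of $I^{[2]}$ for some $l>k$. The $l$-cell $\tilde I$ containing this site satisfies $B'_{\tilde I}$, and $I^{[3]}\subset\tilde I^{[1]}$. Hence $\mathcal B$ is covered by the intervals $I^{[4]}$ for which $B'_I$ occurs.

We consider only cells for which $I^{[4]}$ meets $J$. There are at most $N8^{-k}+9$ of them at level $k$. Put $x=N/144$.

**Step 2: Large cells.** At each level with $8^k>x$, there are at most $153$ cells. By (3), the probability that $B'_I$ occurs for any of them is at most $C\psi(x)$.

**Step 3: Small cells.** At each level with $8^k\le x$, there are at most $2N8^{-k}$ cells. Give a $k$-cell weight $8^k$. Let $W$ be the largest total weight of a family of small cells whose events $B_I'$ occur and whose intervals $I^{[4]}$ are pairwise disjoint.

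Any finite family of intervals has a disjoint subfamily covering at least half of its union. Since $|I^{[4]}|=9\cdot8^kL$, the small cells can cover half of $J$ only if $W\ge N/36$.

Set $\lambda=h(x)/(2x)$. For small cells, $\lambda8^k\le h(8^k)/2$, and therefore
$$e^{\lambda8^k}-1\le\lambda8^k\psi(8^k)^{-1/2}.$$
Expanding the product over a maximizing family gives
$$e^{\lambda W}\le\sum_{\mathcal F}\prod_{I\in\mathcal F}\big(e^{\lambda|I|/L}-1\big)\mathbf 1_{B'_I},$$
where $\mathcal F$ ranges over all families of small cells with disjoint intervals $I^{[4]}$. The events in each such family are independent. Thus
$$\log\mathbb Ee^{\lambda W}\le\sum_I\mathbb P(B_I')\big(e^{\lambda|I|/L}-1\big)\le72\eta\lambda N\sum_{k\ge0}\psi(8^k)^{1/2}\le\frac{\lambda N}{72},$$
provided $\eta$ is small enough. Markov's inequality yields $\mathbb P(W\ge N/36)\le e^{-\lambda N/72}=\psi(x)$. ∎

## C. Proofs for Section 3

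### C.1. Proof of Theorem 3.1

In case (i), let $\psi$ be the first function in (4), and put $c_k=8^k$. In case (ii), let $\psi$ be the second function, and put $c_k=k+1$. If $\kappa$ vanishes on $[T,\infty)$ in case (ii), use the third function instead. Let $\eta$ be given by Lemma B.2.

An integer $K\ge2$ and an integer $g\ge T$ will be chosen in Step 4. Set
$$L=K^2g,\qquad r_k=8^kL,\qquad\rho_k=Kc_k/r_k,$$
$$p_0=g,\qquad p_k=r_k\quad(k\ge1).$$
The sequence $\rho_k$ is nonincreasing and lies in $(0,1)$.

**Step 1: The samplers.** The innovation $\epsilon_a=(V_a,U_{0,a},U_{1,a},\dots)$ consists of independent uniform variables. Call $a$ a *$k$-mark* if $V_a\le\rho_k$. An interval $(a,b]$ between consecutive $k$-marks is a *$k$-segment*. Segments carry their level as a label. Each $k$-segment is contained in one segment of every higher level, and we call these its ancestors.

Condition on the marks. For a *memory* $x=x_{(a-p_k,a]}$, put
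$$Q_{k,a}(x)=\mathcal L\big(X_{>a}\mid X_{(a-p_k,a]}=x\big).$$
To each $k$-segment $S=(a,b]$ we attach a sampler. Given any memory $x$, its output has law $Q_{k,a}(x)$ restricted to $S$.

At level $0$, the sampler uses only $U_{0,a}$. It first draws a reference sequence $R^a\sim\mathcal L(X_{>a+g})$ without using $x$. It maximally couples $R^a$ to the marginal of $Q_{0,a}(x)$ on $(a+g,\infty)$, and then fills $(a,a+g]$ from the conditional law under $Q_{0,a}(x)$. The output is the restriction to $S$. We say that $S$ *fires* if the maximal coupling fails.

At level $k\ge1$, the sampler first forms a *proposal* by running the samplers of its $(k-1)$-subsegments in order. Each takes its memory from $x$ followed by the proposal so far. Lemma A.2, with the variable $U_{k,a}$, then converts the proposal to the law $Q_{k,a}(x)$. We say that $S$ *fires* if $\tau\le b-a$. If $S$ does not fire, its output equals its proposal.

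The law of the proposal up to time $i$ depends only on $x$ and the marks before $i$. By Lemma A.2(a) and induction, the output at time $i\in S$ is a function of $x$ and $\epsilon_{[a,i)}$. In particular, it does not require knowledge of $b$.

Let $w_S(x,y)$ be the conditional probability that $S$ fires, given memory $x$ and output $y$. For a path $z$, write $w_S(z)=w_S(z_{(a-p_k,a]},z_S)$. When the memory has its true law, memory and output together have the law of $X_{(a-p_k,b]}$. Therefore, conditionally on the marks,
$$\mathbb E\,w_S(X)\le\begin{cases}\beta(g),&k=0,\\ m_S\,\varphi(\kappa(p_{k-1})),&k\ge1,\end{cases}\tag{5}$$
where $m_S$ is the number of $(k-1)$-subsegments of $S$. The first bound follows from the definition of $\beta$. For the second, Lemma A.1(a) shows that the average distance between the proposal law and its target is at most $m_S\kappa(p_{k-1})$. Then apply Lemma A.2(b), Jensen's inequality and the subadditivity of $\varphi$.

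**Step 2: A finite experiment.** Fix $t_0<u$ and a level $m\ge1$ with $r_m>u-t_0$. Let $s$ be the last $m$-mark at or before $t_0$, and let $s'$ be the first $m$-mark at or after $u$. Given the marks, draw $Z_{\le s}\sim\mathcal L(X_{\le s})$ independently of the variables $U_{k,a}$. Generate $Z$ on $(s,s']$ by running the samplers of the successive $m$-segments. By Lemma A.1(a), conditionally on the marks,
$$d_{TV}\big(\mathcal L(Z_{\le s'}),\mathcal L(X_{\le s'})\big)\le e_m:=(u-t_0+1)\kappa(r_m).\tag{6}$$
Note that $e_m\to0$ as $m\to\infty$.

The experiment involves the segments in $(s,s']$ of level at most $m$. Call one of them *exposed* if it fires and none of its ancestors in the experiment fires.

*Claim.* Given the marks and $Z$, flag these segments independently, with probabilities $w_S(Z)$. Then the family of flagged segments with no flagged ancestor has the same conditional law as the family of exposed segments.

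To prove the claim, note that consecutive samplers of one level use independent randomness and interact only through their memories. Given the initial memory and all their outputs, they are therefore independent, and each is conditioned only on its own memory and output. In particular, the $m$-segments fire independently, with probabilities $w_S(Z)$.

Now condition also on a segment $S$ of level $k\ge1$ not firing. Its proposal then equals its output. By Lemma A.2(a), firing is decided by the memory, the values of the proposal and the independent variable $U_{k,a}$. Thus the lower-level randomness in $S$ is conditioned only on the values of the proposal. The preceding argument applies again to the subsegments of $S$. Descending through the levels proves the claim.

**Step 3: Decoding from a mark.** Call a $0$-mark $a$ *regular* if the next $0$-mark $a'$ exceeds $a+2g$. Define the family of segments
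$$\mathcal D(a)=\big\{(b,b']\text{ of level }k\ge0:\ b'>a,\ b-p_k<a+g\big\}.$$
This family is closed under taking ancestors. Call a segment *free* if it ends after $a$ and is not in $\mathcal D(a)$. The memory of a free segment lies in $(a+g,\infty)$.

If $a$ is regular, all $0$-segments after $a'$ are free. Since $p_k\to\infty$, the maximal free segments partition $(a',\infty)$. Define a sequence $f^a$ on $(a+g,\infty)$ as follows. Use $R^a$ on $(a+g,a']$, and then run the samplers of the maximal free segments in order, taking their memories from $f^a$.

The level used at a time $i>a'$ is the largest $k$ for which $[a+g+p_k,i)$ contains a $k$-mark. Hence, for $i>a+2g$, both the regularity of $a$ and the value $f_i^a$ are determined by $\epsilon_{[a,i]}$.

In the experiment of Step 2, call a regular mark $a\in(t_0,u)$ *successful* if no segment of $\mathcal D(a)$ is exposed. By closure under ancestors, no segment of $\mathcal D(a)$ in the experiment then fires. In particular, $Z=R^a$ on $(a+g,a']$. Also, the output of each maximal free segment passes unchanged through all its ancestors. The condition $r_m>u-t_0$ ensures that the free segments starting before $u$ have level below $m$. Induction along these segments gives
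$$Z_i=f_i^a\quad\text{for all }i\in(a+g,u],\quad\text{whenever }a\text{ is successful}.\tag{7}$$

**Step 4: Most starting points are successful.** Fix $t\ge t_0$ and $N\ge144$ with $t+(N+1)L<u$, and use the cells of Section B with origin $t$.

First consider an ideal experiment, in which $X$ is independent of the marks. A $k$-segment $S=(a,b]$ is flagged if $W_{k,a}\le w_S(X)$, where the $W_{k,a}$ are further independent uniforms. For a $k$-cell $I$, let $B_I$ be the event that at least one of the following holds:

1. $I$ contains no $k$-mark;
2. some $k$-segment $(a,b]$ with $a\in I$ and $b-a\le2r_k$ is flagged;
3. $k=0$, and the first $0$-mark in $I$ is not regular.

This event is determined by $X_i$ and $\zeta_i=(V_i,W_{0,i},W_{1,i},\dots)$ for $i\in I^{[2]}$.

For $k\ge1$, the sum of $m_S$ over the segments considered in item 2 is at most the number of $(k-1)$-marks in $I$ and the next two $k$-cells. This number has mean $3r_k\rho_{k-1}=24Kc_{k-1}$. For $k=0$, the mean number of marks in $I$ is $K$, and item 3 has probability at most $2g\rho_0=2/K$. So (5) gives
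$$\mathbb P(B_I)\le\begin{cases}e^{-K}+2/K+K\beta(g),&k=0,\\ e^{-Kc_k}+24Kc_{k-1}\varphi(\kappa(p_{k-1})),&k\ge1.\end{cases}$$

Choose $K$ so large that the terms not involving $\beta$ or $\kappa$ are at most $\eta\psi(8^k)/2$ for every $k$. Then take $g=\lceil MT\rceil$ with $M\ge1$ large, so that $p_{k-1}\ge8^{k-1}MT$.

In case (i),
$$c_{k-1}\varphi(\kappa(p_{k-1}))\le8^{k-1}(1+z_k)e^{-z_k},\qquad z_k=(8^{k-1}M)^\alpha.$$
In case (ii),
$$c_{k-1}\varphi(\kappa(p_{k-1}))\le C_\nu\,k(k+\log M)\,8^{-k\nu}M^{-\nu},$$
and the left side is zero if $\kappa$ vanishes on $[T,\infty)$. In each case, the ratio to $\psi(8^k)$ tends to zero uniformly in $k\ge1$ as $M\to\infty$. Likewise, $\beta(g)$ and $\sup_k\gamma(r_k)/\psi(8^{k+1})$ tend to zero.

Thus Lemma B.2 applies, with $K$ and $M$ depending only on $\alpha$ or $\nu$. In particular, $T\le L\le CT$. Write $\Pi(N)=C\psi(N/144)$ for the bound in that lemma.

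Let $I$ be a $0$-cell that is not contained in $\mathcal B$. Its first $0$-mark $a$ exists and is regular. We show that no segment of $\mathcal D(a)$ is flagged.

Let $I_k$ be the $k$-cell containing $I$. None of the seven $k$-cells in $I_k^{[3]}$ satisfies its bad event, so each contains a $k$-mark. Consider a $k$-segment $(b,b']\in\mathcal D(a)$. Since $b'>a$, the point $b$ lies at most one cell to the left of $I_k$. Since $b<a+g+p_k$, it lies at most two cells to the right. The cell following that of $b$ therefore contains a $k$-mark, and $b'-b\le2r_k$. As item 2 fails for the cell containing $b$, the segment is not flagged.

The set $\mathcal B$ is a union of $0$-cells. By Lemma B.2, with probability at least $1-\Pi(N)$, more than half of the $0$-cells in $(t,t+NL]$ lie outside it. We transfer this conclusion to the experiment of Step 2, using (6) and the claim. With probability at least $1-\Pi(N)-e_m$, more than half of these $N$ cells have a successful first mark.

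**Step 5: Majority vote.** Each $0$-cell in $(t,t+NL]$ whose first mark $a$ exists and is regular votes for $f^a$. For $i>t+(N+1)L$, let $F_i^{t,N}$ be the value receiving more than $N/2$ votes at time $i$. If there is no such value, use a fixed point of the state space.

The variable $F_i^{t,N}$ is a function of $\epsilon_{(t,i]}$. Its definition does not involve $t_0$, $u$ or $m$. By (7) and Step 4,
$$\mathbb P\big(Z_i\ne F_i^{t,N}\text{ for some }i\in(t+(N+1)L,u]\big)\le\Pi(N)+e_m.\tag{8}$$

Apply (8) to two pairs $(t,N)$ and $(t',N')$ in the same experiment. Let $m\to\infty$, and then $u\to\infty$. It follows that $F^{t,N}$ and $F^{t',N'}$ agree on their entire common domain, except with probability $\Pi(N)+\Pi(N')$. By (6) and (8), every finite-dimensional law of $F^{t,N}$ is within $\Pi(N)$ of that of $X$.

Take $(t,N)=(-2^{l+1}L,2^l)$ and let $l\to\infty$. Since $\sum_l\Pi(2^l)<\infty$, each coordinate is almost surely eventually constant. The limit $\widetilde X_i=G_i(\epsilon_{\le i})$ has the law of $X$. Moreover, for all $t$ and all $N\ge144$,
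$$\mathbb P\big(\widetilde X_i\ne F_i^{t,N}\text{ for some }i>t+(N+1)L\big)\le\Pi(N).\tag{9}$$
Resampling $\epsilon_{\le t}$ does not change $F^{t,N}$. Hence
$$\theta(n)\le2\Pi(\lfloor n/L\rfloor-1),\qquad n\ge145L.$$
Since $T\le L\le CT$, this gives the stated bounds. Smaller values of $n$ are covered by enlarging $C$.

If $X$ is stationary, choose the samplers to be translates of one another. Then $F_{i+1}^{t+1,N}$ is $F_i^{t,N}$ applied to the shifted innovations. Letting $N\to\infty$ in (9), with $t+(N+1)L<i$, shows that the same relation holds almost surely between $G_{i+1}$ and $G_i$. Thus the representation is time-invariant. ∎

### C.2. Proof of Theorem 3.2

Fix $t$ and $n$, and let $D^*=(X_i^{*t},\epsilon_i)_{i>t+n}$. This sequence has the law of $Y_{>t+n}$, and equals it except with probability at most $\theta(n)$. It is independent of $Y_{\le t}$, so $\beta_X(n)\le\beta_Y(n)\le\theta(n)$.

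Given $Y_{\le t+n}$, the law of $D^*$ depends only on $\epsilon_{(t,t+n]}$. Thus $Y_{\le t}$ and $D^*$ are conditionally independent given $Y_{(t,t+n]}$. Lemma A.1(c) gives $\kappa_Y(n)\le4\theta(n)$. ∎

## D. Proofs for Section 4

Consider a causal or two-sided representation of $X$ with innovations $\xi_i$. Revealing the innovations outside $[i-r,i+r]$ one at a time, and bounding each martingale increment by Jensen's inequality, gives the standard estimate
$$\big\|X_{i,j}-\mathbb E(X_{i,j}\mid\xi_{[i-r,i+r]})\big\|_q\le\sum_{|s|>r}\delta_{s,q},\qquad q\ge1.\tag{10}$$

**Proof of Theorem 4.2.** The implication (a)⇒(c) is immediate, and (d)⇒(a) is Corollary 4.1. Condition (d) is invariant under time reversal. It therefore suffices to prove (c)⇒(d).

Take $Y_i=(X_i,\xi_i)$. Fix $t$ and $n$, and put
$$t^*=t+\lfloor n/2\rfloor,\qquad\ell_i=\lfloor n/2\rfloor+\operatorname{dist}(i,[t,t+n+1]).$$
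Let $\bar X_i=\mathbb E(X_i\mid\xi_{[i-\ell_i,i+\ell_i]})$. By (10),
$$\sum_i\sum_{j=1}^d\mathbb E|X_{i,j}-\bar X_{i,j}|\le Cd\,e^{-cn}.\tag{11}$$
Let $\widehat X_i$ be $\bar X_i$ rounded coordinatewise to the nearest integer, and put $\widehat Y_i=(\widehat X_i,\xi_i)$. Markov's inequality and (11) give $\mathbb P(Y\ne\widehat Y)\le2Cd\,e^{-cn}$.

By the choice of $\ell_i$, the past $\widehat Y_{\le t}$ is a function of $\xi_{\le t^*}$, and the future $\widehat Y_{>t+n}$ is a function of $\xi_{>t^*}$. They are therefore independent.

Furthermore, $\widehat Y_{\le t^*}$ is a function of $\xi_{\le t+n}$, and $\widehat Y_{>t^*}$ is a function of $\xi_{>t}$. These two halves are conditionally independent given $\xi_{(t,t+n]}$. Conditioning further on a part of each half preserves conditional independence. Hence past and future are also conditionally independent given $\widehat Y_{(t,t+n]}$.

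Two applications of Lemma A.1(c) now give
$$\gamma_Y(n)\le8\sup_td_{TV}\big(\mathcal L(Y),\mathcal L(\widehat Y)\big)\le C'd\,e^{-cn}.$$
If the two-sided representation is time-invariant, then $Y$ is stationary. The last assertion follows from the stationary part of Theorem 3.1. ∎

**Proof of Theorem 4.3.** (i) For necessity, take $Y=\epsilon$ and use (10).

For sufficiency, note that $X_i$ is almost surely a measurable function of $Y_{\le i}$. The representation of $Y$ from Theorem 3.1 therefore induces a causal representation of $X$.

Let $s\ge2$, $t=i-s$ and $m=\lfloor s/2\rfloor$. The processes $Y$ and $Y^{*t}$ agree on $[i-m,i]$, except with probability at most $\theta(s-m-1)$. Where they agree, compare both $X_{i,j}$ and $X^{*t}_{i,j}$ with the common value of $f_{i,j,m}$. Elsewhere, use Hölder's inequality. This gives
$$\|X_{i,j}-X^{*t}_{i,j}\|_q\le2Ce^{-cm}+2\omega_p\,\theta(s-m-1)^{1/q-1/p}.$$
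As in Lemma 2.1, $\delta_{s,q}$ is at most twice this bound, which decays geometrically in $s$.

(ii) With $\bar X_i$ as in the preceding proof, set
$$Y_i=(X_i+\sigma N_i,\xi_i),\qquad\widehat Y_i=(\bar X_i+\sigma N_i,\xi_i).$$
Two univariate normal laws with variance $\sigma^2$ and means $x,x'$ are within $|x-x'|/\sigma$ in total variation. Conditioning on $\xi$ and using (11), we obtain
$$d_{TV}\big(\mathcal L(Y),\mathcal L(\widehat Y)\big)\le C(d/\sigma)e^{-cn}.$$
The process $\widehat Y$ has the same two independence properties as before. Hence $\gamma_Y(n)\le C(d/\sigma)e^{-cn}$, and Assumption 1 holds with $\alpha=1$ and $T=C'\log(e+d/\sigma)$. Theorem 3.1 and Lemma 2.1 complete the proof. ∎
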